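\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\PG}{PG}

\begin{document}
\title{Joint Packing Bounds on the Read Cost of Merging (Non)linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A merge conversion combines several stored codewords into one while reading as few symbols as possible. Ge, Cai, and Tang bounded this read cost by the entropy/length profile (ELP) of the final code. We show that the optimal cost can be exponentially larger than the ELP bound. Suppose that $t$ codes of length $n$ and integer redundancy $r$ over a $q$-ary alphabet are merged into a single-error-correcting code of redundancy $m$, where $r<m<2r$. With $N_j=(q^j-1)/(q-1)$, we prove that at least
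\[
L=(t-1)N_{2r-m}-t(N_r-n)
\]
symbols must be read. For $q^{m-r}\ge10$, this holds for arbitrary nonlinear codes and conversion maps. For $q^{m-r}\le9$, it holds when the conversion is systematic or the initial codes are linear or perfect single-error-correcting, and a version with a smaller constant holds unconditionally. If $q$ is a prime power, $n\le N_r$, and $t\le q^{m-r}$, then linear single-error-correcting codes achieve read cost $\max\{tr,L+t(m-r)\}$. Where both results apply, the cost passes from logarithmic to linear at an explicit length threshold. The lower bound comes from a joint sphere-packing inequality that covers every packing radius and also applies to Preparata codes.
\end{abstract}

\section{Introduction}

The redundancy that a storage system needs varies with the reliability of its devices, and adjusting it can save much space \cite{heart}. Convertible codes, introduced by Maturana and Rashmi \cite{MR}, make such adjustments without re-encoding all the data. In the merge regime, $t$ initial codewords become one final codeword. Some symbols stay in place, and the others are computed from a set of symbols that are read. The size of this set is the read cost.

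The optimal access cost is known for linear MDS codes \cite{MR,MMR,GCTmds}, and there are bounds and optimal constructions for locally repairable codes \cite{Kong,GCTlrc}. For arbitrary linear codes, Gruica, Jany, and Kruglik \cite{GJK} derived bounds from generalized Hamming weights. Ge, Gruica, Cai, Tang, and Kruglik \cite{GGCTK} extended these bounds to bandwidth. They also expressed the read cost for prescribed scalar linear codes as an integer program. These last results do not optimize over the choice of codes.

The closest work is that of Ge, Cai, and Tang \cite{GCT}, who removed the linearity assumption. If $\mathcal R_i$ and $\mathcal U_i$ are the read and unchanged coordinates of an initial code of size $q^k$, they prove \cite[Theorem 2]{GCT} that
\begin{equation}\label{elp}
|\mathcal R_i|\ge\lceil k-h_{|\mathcal U_i|}(\mathcal C_F)\rceil,
\end{equation}
where $h$ is the entropy/length profile (ELP) \cite{RB} of the final code $\mathcal C_F$. They attain \eqref{elp} with Hamming codes of redundancy two and with nonlinear codes of distance two. This raises the question of how close \eqref{elp} stays to the best possible cost for longer error-correcting codes.

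We find an obstruction that involves several initial codes at once. It is easy to see for linear codes of distance three. Let the initial and final redundancies be $r$ and $m$. The unread coordinates kept from each initial code give columns of the final parity-check matrix that lie in an $r$-dimensional subspace of $\mathbb F_q^m$. Two such subspaces meet in dimension at least $2r-m$, and a common projective point can serve only one of them. Our main task is to prove the resulting count for nonlinear codes. There we have no subspaces, and the sets that replace cosets may overlap and have different sizes.

\emph{Scope and contributions:} We use the model of \cite{GCT}, with initial codes of a common length $n$ and a common size $q^k$, where $k$ is an integer. Put $N_j=(q^j-1)/(q-1)$ and $K=q^{m-r}$, where $m>r$. For $m<2r$, put
\begin{equation}\label{Ldef}
L=(t-1)N_{2r-m}-t(N_r-n).
\end{equation}
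\begin{itemize}
\item We prove a joint packing inequality for final codes of distance at least $2e+1$ (Theorem \ref{main}). Its constant is the one predicted by subspace intersections if $K\ge10$, if the conversion is systematic, if the initial codes are linear, or if $e=1$ and they are perfect. Otherwise we obtain it with $K+2$ in place of $K$.
\item For $e=1$ and $m<2r$, each of these four conditions gives read cost at least $L$ (Theorem \ref{read}). For $e=2$, we obtain a bound linear in $k$ for a merge of four Preparata codes.
\item For prime powers $q$, $m<2r$, $n\le N_r$, and $t\le K$, we construct systematic linear conversions of distance at least three with read cost $\max\{tr,L+t(m-r)\}$. In this range, and under any of the four conditions, nonlinear codes therefore have the same threshold between logarithmic and linear cost as linear codes (Corollary \ref{threshold}).
\end{itemize}
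Table \ref{tab} summarizes the results for distance three.

\begin{table}[ht]
\centering
\caption{Total read cost for distance three and $r<m<2r$.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Conversions & Value\\
\midrule
ELP bound \cite{GCT} & systematic & the bound is at most $tm$\\
Thm.~\ref{read} & all, if $K\ge10$ & $\ge L$\\
Thm.~\ref{read} & systematic, or linear or perfect initial codes & $\ge L$\\
Thm.~\ref{read} & all & $\ge(t-1)\frac{q^r/(K+2)-1}{q-1}-t(N_r-n)$\\
Cor.~\ref{threshold} & construction; $q$ a prime power, $n\le N_r$, $t\le K$ & $\max\{tr,L+t(m-r)\}$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Organization:} Section \ref{s2} fixes the model. Section \ref{s3} proves the packing inequality, and Section \ref{s4} turns it into read bounds. Section \ref{s5} compares these with \eqref{elp}. Section \ref{s6} contains the constructions, and Section \ref{s7} lists what remains open.

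\section{Preliminary}\label{s2}

Let $\mathcal A$ be an alphabet of size $q\ge2$. Write $[j]=\{1,\dots,j\}$ and $x^+=\max\{x,0\}$. The symbol $\mu$ denotes the uniform probability measure on the finite space under discussion.

\subsection{Merge Conversion}

Let $t\ge2$, $k\ge1$, and $m>r\ge1$ be integers, and put
\[
n=k+r,\qquad a=m-r,\qquad Q=q^r,\qquad K=q^a.
\]

\begin{definition}[cf.\ \cite{GCT}]
A conversion consists of initial codes $\mathcal C_{I_1},\dots,\mathcal C_{I_t}\subseteq\mathcal A^n$ of size $q^k$, a final code $\mathcal C_F\subseteq\mathcal A^{tk+m}$, sets $\mathcal U_i,\mathcal R_i\subseteq[n]$, and a bijection $\sigma:\prod_i\mathcal C_{I_i}\to\mathcal C_F$ of the form
\[
\sigma(\mathbf c_1,\dots,\mathbf c_t)=\bigl(\mathbf c_1|_{\mathcal U_1},\dots,\mathbf c_t|_{\mathcal U_t},\ \psi(\mathbf c_1|_{\mathcal R_1},\dots,\mathbf c_t|_{\mathcal R_t})\bigr).
\]
The map $\psi$ is arbitrary, and its output is the written part. The read cost is $|\mathcal R|=\sum_i|\mathcal R_i|$. The conversion is \emph{systematic} if, for every $i$, $|\mathcal U_i|=k$ and $\mathcal C_{I_i}$ projects bijectively onto $\mathcal A^{\mathcal U_i}$.
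\end{definition}

Throughout, $\mathcal C_F$ has minimum distance at least $2e+1$, where $e\ge1$. Define
\[
\mathcal T_i=\mathcal U_i\setminus\mathcal R_i,\qquad
g_i=n-|\mathcal R_i|-|\mathcal T_i|,\qquad
b_i=\sum_{j=0}^e\binom{|\mathcal T_i|}{j}(q-1)^j.
\]
We call $\mathcal T_i$ the $i$th block. It consists of the coordinates that are kept without being read. The number $g_i$ counts those discarded without being read, and $b_i$ is the size of a ball of radius $e$ in $\mathcal A^{\mathcal T_i}$.

\subsection{Cells}

For $\mathbf z\in\mathcal A^{\mathcal R_i}$, define the cell
\[
A_i(\mathbf z)=\{\mathbf c|_{\mathcal T_i}:\mathbf c\in\mathcal C_{I_i},\ \mathbf c|_{\mathcal R_i}=\mathbf z\}.
\]
Choose a uniform final codeword $\sigma(\mathbf c_1,\dots,\mathbf c_t)$, and let
\[
u_i=1/\mu\bigl(A_i(\mathbf c_i|_{\mathcal R_i})\bigr).
\]
Expectations refer to this choice unless stated otherwise.

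\begin{lemma}\label{cells}
Distinct words of a cell are at distance at least $2e+1$. The variables $u_1,\dots,u_t$ are independent, and
\[
u_i\ge b_i,\qquad \E u_i\le Qq^{-g_i}.
\]
In particular, $b_i\le q^{r-g_i}$ and $|\mathcal R_i|\ge k-|\mathcal T_i|$.
\end{lemma}

\begin{IEEEproof}
Replacing $\mathbf c_i$ by another codeword with the same read symbols changes the final codeword, and changes it only on $\mathcal T_i$. This proves the distance claim and shows that $\sum_{\mathbf z}|A_i(\mathbf z)|=q^k$. The sphere-packing bound for a cell gives $u_i\ge b_i$. Each nonempty cell contributes $q^{|\mathcal T_i|-k}$ to $\E u_i$, and there are at most $q^{|\mathcal R_i|}$ of them. Hence $\E u_i\le q^{|\mathcal R_i|+|\mathcal T_i|-k}=Qq^{-g_i}$. Finally, the $\mathbf c_i$ are independent because $\sigma$ is bijective.
\end{IEEEproof}

\section{Bounds on Unread Symbols}\label{s3}

For a nonempty $I\subseteq[t]$, let
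\[
B_I=1+\sum_{i\in I}(b_i-1).
\]
This counts the words obtained from a given word by changing at most $e$ symbols, all inside a single block of $I$. The sphere-packing bound for $\mathcal C_F$ gives
\begin{equation}\label{ham}
B_I\le q^m=KQ.
\end{equation}
The aim of this section is to improve on both \eqref{ham} and the individual bounds $b_i\le Q$.

\subsection{Cells of Unequal Sizes}

We need an elementary inequality, which is proved in the Appendix.

\begin{lemma}\label{kernel}
Let $\gamma,\gamma',\beta,\beta'>0$ and $\varepsilon\ge0$. Put $w=\gamma\beta$, $w'=\gamma'\beta'$, and
\[
M=(\gamma'-\varepsilon)^+\beta+\varepsilon\beta',\qquad
M'=(\gamma-\varepsilon)^+\beta'+\varepsilon\beta.
\]
Then $\sqrt{MM'}\ge 2ww'/(w+w')$.
\end{lemma}

The next lemma replaces the dimension formula for intersecting subspaces. Its partition into boxes is the usual rectangle argument of communication complexity \cite{KN}. Its symmetrization step is modeled on the fact that the inverse row sums of a positive reciprocal matrix add up to at most one \cite{SM}.

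\begin{lemma}\label{key}
Let $I\subseteq[t]$ have size $\ell\ge2$. Let $\Lambda>0$ be such that $\Delta=(\ell-1)\Lambda^2q^{-m}$ satisfies $\Delta\le\min_{i\in I}b_i$. Then
\begin{equation}\label{keyeq}
\E\exp\Biggl(2-\frac1{\ell(\ell-1)}\sum_{\substack{i,j\in I\\ i\ne j}}\frac{\Lambda^2}{u_iu_j}-\frac{\sum_{i\in I}u_i-B_I}{\Delta}\Biggr)\le1,
\end{equation}
where the first sum is over ordered pairs.
\end{lemma}

\begin{IEEEproof}
Partition $\mathcal C_F$ according to the values of $\mathbf c_i|_{\mathcal R_i}$ for $i\in I$ and of $\mathbf c_i$ for $i\notin I$. Each class is a product of one cell in each block of $I$, with all other coordinates constant. We call the classes \emph{boxes}. From now on, block indices range over $I$. Fix $j\in I$.

\emph{Step 1: Packing in block $j$.} For $\mathbf c\in\mathcal A^{tk+m}$, let $F(\mathbf c)\subseteq\mathcal A^{\mathcal T_j}$ be the set of words whose substitution into block $j$ of $\mathbf c$ gives a final codeword. Put $f(\mathbf c)=\mu(F(\mathbf c))$. An $i$-neighbor of $\mathbf c$ is a word that differs from $\mathbf c$ in between $1$ and $e$ positions, all in block $i$. For $\mathbf c\in\mathcal C_F$ and $i\ne j$, define
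\[
Y=u_jf(\mathbf c),\qquad
J_i=u_j\sum_{\mathbf c'\text{ an $i$-neighbor of }\mathbf c}f(\mathbf c').
\]
We have $Y\ge1$, since $F(\mathbf c)$ contains the $j$th cell of the box of $\mathbf c$.

Consider the balls of radius $e$ around the words of $F(\mathbf c)$, together with the sets $F(\mathbf c')$ for all $i$-neighbors $\mathbf c'$ with $i\ne j$. They are pairwise disjoint, because an intersection would give two distinct final codewords at distance at most $2e$. Therefore $b_jY+\sum_{i\ne j}J_i\le u_j$. Since $Y\ge1$ and $b_j\ge\Delta$, it follows that
\begin{equation}\label{local}
\sum_{i\ne j}(J_i+u_i-b_i+1)\le\sum_iu_i-B_I-\Delta(Y-1).
\end{equation}

Let $\bar Y$ be the conditional expectation of $Y$ given the box. Let $\omega\ge0$ be any function on $\mathcal C_F$ that is constant on each box. In Steps 2 and 3 we prove that, for each $i\ne j$,
\begin{equation}\label{pair}
\E\bigl[\omega^2(J_i+u_i-b_i+1)\bigr]\ge\Lambda^2q^{-m}\left(\E\,\frac{2\omega}{\Lambda^2/(u_iu_j)+\bar Y}\right)^2.
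\end{equation}

\emph{Step 2: Counting in one slice.} Fix all coordinates outside blocks $i$ and $j$. The boxes that meet this slice intersect it in pairwise disjoint rectangles $A_p\times\tilde A_p$, where $A_p$ and $\tilde A_p$ are cells of blocks $i$ and $j$. Put $\alpha_p=\mu(A_p)$ and $\beta_p=\mu(\tilde A_p)$. On rectangle $p$ we have $u_i=1/\alpha_p$ and $u_j=1/\beta_p$, and $\omega$ has a constant value $\omega_p$. On the slice, $f$ depends only on the word $\mathbf x$ in block $i$, and
\[
f(\mathbf x)=\sum_{p:\,\mathbf x\in A_p}\beta_p.
\]
Let $Y_p$ be the average of $Y=f(\mathbf x)/\beta_p$ over rectangle $p$, and put $\gamma_p=\alpha_p/Y_p$. Define $\kappa_p(\mathbf x)=\beta_p/f(\mathbf x)$ on $A_p$ and $\kappa_p=0$ elsewhere. Then $\sum_p\kappa_p\le1$, and Jensen's inequality gives $\int\kappa_p\,d\mu\ge\gamma_p$.

Let $\partial A_p$ be the set of words at distance between $1$ and $e$ from a word of $A_p$. That word is unique by Lemma \ref{cells}, so $\mu(\partial A_p)=(b_i-1)\alpha_p$. Put
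\[
\varepsilon_{pp'}=\mu(A_{p'}\cap\partial A_p).
\]
By the same uniqueness, $q^{|\mathcal T_i|}\varepsilon_{pp'}$ counts the pairs in $A_p\times A_{p'}$ at distance between $1$ and $e$. Thus $\varepsilon_{pp'}=\varepsilon_{p'p}$. Integrating $\sum_{p'}\kappa_{p'}\le1$ over the complement of $\partial A_p$ gives
\[
\sum_{p'}(\gamma_{p'}-\varepsilon_{pp'})^+\le1-(b_i-1)\alpha_p.
\]
With respect to the uniform measure on the slice, the integral of $u_i-b_i+1$ over rectangle $p$ is $\beta_p(1-(b_i-1)\alpha_p)$. The integral of $J_i$ over it is $\int_{\partial A_p}f\,d\mu=\sum_{p'}\varepsilon_{pp'}\beta_{p'}$. Let $\Sigma$ be the integral of $\omega^2(J_i+u_i-b_i+1)$ over all codewords of the slice. We have shown that
\[
\Sigma\ge\sum_{p,p'}\omega_p^2M_{pp'},\qquad
M_{pp'}=(\gamma_{p'}-\varepsilon_{pp'})^+\beta_p+\varepsilon_{pp'}\beta_{p'}.
\]

\emph{Step 3: Symmetrization.} Put $w_p=\gamma_p\beta_p$. Apply the AM--GM inequality to the terms $(p,p')$ and $(p',p)$, and then Lemma \ref{kernel}. This gives
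\begin{align*}
\Sigma&\ge\sum_{p,p'}\omega_p\omega_{p'}\frac{2w_pw_{p'}}{w_p+w_{p'}}
=2\int_0^\infty\Bigl(\sum_p\omega_pw_p\exp(-xw_p)\Bigr)^2dx\\
&\ge\frac4{\Lambda^2}\Bigl(\sum_p\frac{\omega_pw_p}{w_p+\Lambda^{-2}}\Bigr)^2
=\Lambda^2\Bigl(\sum_p\alpha_p\beta_p\,\frac{2\omega_p}{\Lambda^2\alpha_p\beta_p+Y_p}\Bigr)^2.
\end{align*}
The second inequality is Cauchy--Schwarz against the function $\exp(-x/\Lambda^2)$.

Now average over all slices, including those without codewords. Since $\mu(\mathcal C_F)=q^{-m}$ and the square is convex, we obtain
\[
q^{-m}\,\E\bigl[\omega^2(J_i+u_i-b_i+1)\bigr]\ge\Lambda^2\left(q^{-m}\,\E\,\frac{2\omega}{\Lambda^2/(u_iu_j)+Y'}\right)^2,
\]
where $Y'$ is the conditional expectation of $Y$ given both the box and the slice. Given the box, $Y'$ has mean $\bar Y$, while $\omega,u_i,u_j$ are constant. Jensen's inequality now yields \eqref{pair}.

\emph{Step 4: Choice of the weights.} Define the following functions of the box:
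\[
G_j=\frac1{\ell-1}\sum_{i\ne j}\frac{\Lambda^2}{u_iu_j},\qquad
\phi=\frac2{G_j+\bar Y},\qquad
\chi=\frac{\sum_iu_i-B_I}\Delta-\bar Y+1.
\]
Sum \eqref{pair} over $i\ne j$. Use \eqref{local} on the left, and the convexity of $x^2$ and $1/x$ on the right. After division by $\Delta$,
\[
\E[\omega^2\chi]\ge(\E[\omega\phi])^2.
\]
Taking $\omega$ to be the indicator of one box shows that $\chi>0$ on every box. We may thus take $\omega=\phi/\chi$, which gives $\E[\phi^2/\chi]\le1$. Applying $x\le\exp(x-1)$ to $1/\phi$ and to $\chi$, we get
\[
\frac{\phi^2}\chi\ge\exp\Bigl(3-\frac2\phi-\chi\Bigr)
=\exp\Bigl(2-G_j-\frac{\sum_iu_i-B_I}\Delta\Bigr),
\]
in which $\bar Y$ has cancelled. The right side therefore has expectation at most one for each $j$. Averaging over $j$ and using the convexity of $\exp$ proves \eqref{keyeq}.
\end{IEEEproof}

\subsection{Systematic Conversions}

For systematic conversions, we can avoid cell sizes by a coloring argument. It uses a second-order union bound from \cite{Kwerel}, whose short proof we include.

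\begin{lemma}\label{array}
Let $2\le\ell\le K$, and color $[Q]^\ell$ from a set of $KQ$ colors. For some point, the $\ell$ axis-parallel lines through it together contain at most $\ell Q-(\ell-1)Q/K$ colors.
\end{lemma}

\begin{IEEEproof}
Put $\theta=1/K$. Choose a point $\mathbf v$ and a color $\xi$ uniformly and independently. Let $X_i$ indicate that $\xi$ occurs on the line through $\mathbf v$ in direction $i$. Then
\begin{equation}\label{union}
\max_iX_i\le\sum_{i<j}\left(\frac{X_i+X_j}{\ell-1}-\frac2\ell X_iX_j\right).
\end{equation}
Indeed, if exactly $x$ indicators equal one, the right side is $x-x(x-1)/\ell$, which is at least one for $1\le x\le\ell$.

Fix $i<j$, and condition on $\xi$ and on the coordinates of $\mathbf v$ other than $v_i,v_j$. Suppose that $\xi$ occurs $cQ$ times in the resulting plane, so that $\E c=\theta$. Now $X_i$ depends only on $v_j$, and $X_j$ only on $v_i$. They are therefore conditionally independent, with means in $[0,c]$. The conditional mean of the summand in \eqref{union} is affine in each of these two means. It is thus at most the largest of the corner values
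\[
0,\qquad\frac c{\ell-1},\qquad\frac{2c}{\ell-1}-\frac{2c^2}\ell.
\]
All three are at most
\[
\frac{2c}{\ell-1}-\frac{4\theta c}\ell+\frac{2\theta^2}\ell.
\]
For the first two, use $4\theta/\ell\le4/\ell^2\le1/(\ell-1)$. For the third, use $(c-\theta)^2\ge0$. Taking expectations and summing over the pairs gives $\E\max_iX_i\le\ell\theta-(\ell-1)\theta^2$. The average number of colors on the lines through $\mathbf v$ is $KQ\,\E\max_iX_i$, and the claim follows.
\end{IEEEproof}

\subsection{The Joint Bound}

Consider the following conditions on a conversion.
\begin{enumerate}
\item[(C1)] $K\ge10$.
\item[(C2)] The conversion is systematic.
\item[(C3)] The initial codes are linear over $\mathcal A=\mathbb F_q$.
\item[(C4)] $e=1$, and the initial codes are perfect single-error-correcting codes.
\end{enumerate}
None of them requires the final code or the map $\psi$ to be linear. Set $K^*=K$ if at least one of them holds, and $K^*=K+2$ otherwise.

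\begin{theorem}\label{main}
For every conversion whose final code has distance at least $2e+1$, and every nonempty $I\subseteq[t]$,
\begin{equation}\label{joint}
1+\sum_{i\in I}(b_i-1)\le|I|\,Q-(|I|-1)\frac Q{K^*}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that $I$ is an inclusion-minimal set violating \eqref{joint}, and let $\ell=|I|$. Lemma \ref{cells} gives $\ell\ge2$. If $\ell\ge K+1$, the right side of \eqref{joint} is at least $KQ$, so \eqref{ham} gives $\ell\le K$. Comparing $I$ with $I\setminus\{i\}$ shows that
\begin{equation}\label{large}
u_i\ge b_i>(1-1/K^*)Q\ge Q/2,\qquad i\in I.
\end{equation}
In each of the following cases we show that $I$ satisfies \eqref{joint}, a contradiction.

\emph{Case (C1).} Put $\eta=1-1/K$ and $v_i=u_i/Q$. Take $\Lambda=Q$ in Lemma \ref{key}. This is allowed because $\Delta=(\ell-1)Q/K\le\eta Q<b_i$. Denote the exponential in \eqref{keyeq} by $\Phi((v_i)_{i\in I})$. We claim that $\Phi$ is decreasing and convex in each variable on $[\eta,\infty)^\ell$.

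As a function of $v=v_i$, it is a positive multiple of $\exp(-c/v-\lambda v)$, where
\[
\lambda=\frac K{\ell-1},\qquad
c=\frac2{\ell(\ell-1)}\sum_{j\in I\setminus\{i\}}\frac1{v_j}\le\frac2{\ell\eta}.
\]
Hence $\Phi'/\Phi=c/v^2-\lambda$ and $\Phi''/\Phi=(\lambda-c/v^2)^2-2c/v^3$. It suffices to show that $\lambda\ge c/v^2+\sqrt{2c/v^3}$. Since $\ell\le K$,
\[
\ell\lambda\ge\frac K\eta,\qquad
\frac{\ell c}{v^2}\le\frac2{\eta^3},\qquad
\ell\sqrt{\frac{2c}{v^3}}\le\frac{2\sqrt K}{\eta^2}.
\]
With $x=\eta\sqrt K$, it is thus enough that $x^2\ge2+2x$. This holds because $x\ge0.9\sqrt{10}>1+\sqrt3$, and the claim follows.

The $v_i$ are independent, lie in $[\eta,\infty)$, and have means at most one. Applying Jensen's inequality to one variable at a time gives
\[
1\ge\E\Phi\ge\Phi(1,\dots,1)=\exp\Bigl(1-\frac{\ell Q-B_I}\Delta\Bigr).
\]
Thus $B_I\le\ell Q-\Delta$, which is \eqref{joint}.

\emph{Case (C2).} Fix all unchanged symbols outside the blocks of $I$. Every tuple $\mathbf x=(\mathbf x_i)_{i\in I}$ with $\mathbf x_i\in\mathcal A^{\mathcal T_i}$ then determines a final codeword. Its written part lies in $\mathcal A^m$. It depends on $\mathbf x_i$ only through the $r$ symbols of $\mathbf c_i$ outside $\mathcal U_i$, which we denote by $\pi_i(\mathbf x_i)$. For each $i$, list $Q$ words, with repetitions if necessary, on which $\pi_i$ takes all its values. The product of these lists is a copy of $[Q]^\ell$. Color its points by their written parts.

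Take any point $\mathbf x$ of this array. The $B_I$ tuples obtained by changing at most $e$ symbols inside one block are pairwise at distance at most $2e$. Their written parts are therefore distinct. By the choice of the lists, each of these written parts occurs on an axis-parallel line through $\mathbf x$. Lemma \ref{array} gives \eqref{joint}.

\emph{Cases (C3) and (C4).} It suffices to show that $u_i=Q$ identically for $i\in I$. Lemma \ref{key} with $\Lambda=Q$ then gives $\Phi(1,\dots,1)\le1$ directly.

Under (C3), the nonempty cells of block $i$ are cosets of one subspace. So $u_i$ is a constant power of $q$. It lies in $(Q/2,Q]$ by \eqref{large} and Lemma \ref{cells}, and hence equals $Q$.

Under (C4), we verify the classical orthogonal array property of perfect codes (see \cite{MS}). We have $Q=1+(q-1)n$. Also $g_i=0$, since $Q/2<b_i\le Qq^{-g_i}$. Put $\alpha(\mathbf z)=\mu(A_i(\mathbf z))$. Classifying the words with read part $\mathbf z$ by their nearest codewords gives
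\[
b_i\alpha(\mathbf z)+\sum_{\mathbf z':\,d(\mathbf z,\mathbf z')=1}\alpha(\mathbf z')=1.
\]
The sum has $(q-1)|\mathcal R_i|=Q-b_i<b_i$ terms. This linear system is strictly diagonally dominant, so its only solution is $\alpha\equiv1/Q$.

\emph{The remaining case.} Here $K^*=K+2$. Take $\Lambda=(1-1/K^*)Q$. Then $\Delta=(\ell-1)\Lambda^2/(KQ)\le\Lambda<b_i$, and $\Lambda^2/(u_iu_j)\le1$ by \eqref{large}. Lemma \ref{key} and Jensen's inequality give
\[
\ell Q-B_I\ge\sum_{i\in I}\E u_i-B_I\ge\Delta\ge(\ell-1)\Bigl(1-\frac2{K^*}\Bigr)\frac QK=(\ell-1)\frac Q{K^*}.
\]
This is \eqref{joint}.
\end{IEEEproof}

\section{Bounds on Read Symbols}\label{s4}

\subsection{Single-Error-Correcting Codes}

Let $\tau_i=n-|\mathcal R_i|$ be the number of unread symbols of the $i$th initial code.

\begin{theorem}\label{read}
Let $e=1$ and $r<m<2r$, and put $D=(Q/K^*-1)/(q-1)$. Every conversion satisfies
\begin{equation}\label{region}
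\sum_{i=1}^t(\tau_i-N_r+D)^+\le D,
\end{equation}
and hence $|\mathcal R|\ge(t-1)D-t(N_r-n)$. Under any of (C1)--(C4), we have $D=N_{2r-m}$ and $|\mathcal R|\ge L$, with $L$ as in \eqref{Ldef}.
\end{theorem}

\begin{IEEEproof}
Since $q\le K^*\le2K\le Q$, we have $0\le D\le N_{r-1}$. Let $I=\{i:\tau_i>N_r-D\}$. We may assume that $I$ is nonempty. If $g_i\ge1$, then Lemma \ref{cells} gives $g_i\le r$ and $|\mathcal T_i|\le N_{r-g_i}$, so
\[
\tau_i\le N_{r-g_i}+g_i\le N_{r-1}+1\le N_r-N_{r-1}\le N_r-D.
\]
Therefore every $i\in I$ has $g_i=0$ and $b_i-1=(q-1)\tau_i$. Theorem \ref{main} becomes $\sum_{i\in I}\tau_i\le|I|N_r-(|I|-1)D$, which is \eqref{region}. Dropping the positive parts in \eqref{region} gives the bound on $|\mathcal R|$.
\end{IEEEproof}

Taking $n=N_r$ and using (C4) gives the following.

\begin{corollary}\label{perfect}
Let $r<m<2r$. Every conversion of $t$ perfect single-error-correcting codes of redundancy $r$ into a code of redundancy $m$ and distance at least three reads at least $(t-1)N_{2r-m}$ symbols.
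\end{corollary}

For a fixed prime power $q$ and fixed $t$, a final code exists already with $m=r+\lceil\log_qt\rceil$. Corollary \ref{perfect} shows that reading only $O(r)$ symbols requires $m\ge2r-O(\log r)$.

\subsection{Preparata Codes}

For even $\nu\ge4$, the punctured Preparata code is a nonlinear binary code of length $2^\nu-1$, distance five, and size $2^k$ with $k=2^\nu-2\nu$ \cite[Ch.~15]{MS}. Its redundancy is $r=2\nu-1$. Shortening the next code in the family gives a code of distance at least five, size $2^{4k}$, and redundancy $r+4$.

\begin{corollary}
Every conversion of four such codes into a binary code of distance at least five and redundancy $r+4$ satisfies
\[
|\mathcal R|\ge4k-\sqrt{61}\cdot2^{\nu-1}=\Bigl(1-\frac{\sqrt{61}}8-o(1)\Bigr)4k.
\]
\end{corollary}

\begin{IEEEproof}
Here $e=2$ and $K=16$, so (C1) holds. Since $b_i-1\ge|\mathcal T_i|^2/2$, Theorem \ref{main} gives $\sum_i|\mathcal T_i|^2\le\frac{61}{16}2^{2\nu}$. By Cauchy--Schwarz, $\sum_i|\mathcal T_i|\le\sqrt{61}\cdot2^{\nu-1}$. Now use $|\mathcal R_i|\ge k-|\mathcal T_i|$.
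\end{IEEEproof}

\section{Comparison with the ELP Bound}\label{s5}

For a uniform codeword $X$ of $\mathcal C_F$, the ELP is $h_j(\mathcal C_F)=\max_{|J|=j}H(X_J\mid X_{J^c})$, with entropy in base $q$. Since $H(X)=tk$ and $H(X_{J^c})\le tk+m-j$, we have
\[
h_j(\mathcal C_F)\ge j-m.
\]
For a systematic conversion, the right side of \eqref{elp} is therefore at most $m$, whatever the final code is. Its sum over $i$ is at most $tm$. When $q,t,a$ are fixed and $n=N_r$, this is $O(\log k)$, while $L=\Theta(k)$.

\begin{remark}
No parameter bound on a single $|\mathcal R_i|$ can close this gap. The conversion in Corollary \ref{threshold} below can be arranged to read only $r$ symbols from any one chosen initial code. This differs from the known bound for MDS codes with increasing redundancy \cite{MR}. There the distance increases, and each initial code separately must supply $k$ symbols. The Hamming construction in \cite[Construction 1]{GCT} is not affected either, since it has $r=2$ and hence $2r-m\le1$.
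\end{remark}

\section{Constructions Approaching the Bounds}\label{s6}

In this section, $q$ is a prime power and $e=1$. For a subspace $V\subseteq\mathbb F_q^m$, let $\PG(V)$ be its set of projective points. We identify each point with a fixed representative vector. A point set $\mathcal P$ defines the linear code
\[
\mathcal C(\mathcal P)=\Bigl\{(x_{\mathbf h})_{\mathbf h\in\mathcal P}:\sum_{\mathbf h\in\mathcal P}x_{\mathbf h}\mathbf h=\mathbf0\Bigr\},
\]
which has distance at least three.

\subsection{Conversions from Subspaces}

The following construction computes the final checks from partial syndromes, as in \cite{MR} and \cite[Construction 1]{GCT}. It also reads some data symbols so that they can be assigned new parity-check columns.

\begin{construction}\label{con}
Let $n\le N_r$ and $tk+m\le N_m$. Let $V_1,\dots,V_t\subseteq\mathbb F_q^m$ be subspaces of dimension $r$. Let $\mathcal S_i\subseteq\PG(V_i)$ be pairwise disjoint sets of size at most $k$. Suppose that each $V_i$ has a basis $\mathcal B_i$ disjoint from $\mathcal S_i$, and that $\mathbb F_q^m$ has a basis $\mathcal B$ disjoint from every $\mathcal S_i$.

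\textit{Initial codes:} Choose a set $\mathcal E_i$ of $k-|\mathcal S_i|$ points of $\PG(V_i)$ outside $\mathcal S_i\cup\mathcal B_i$. Let $\mathcal C_{I_i}=\mathcal C(\mathcal S_i\cup\mathcal E_i\cup\mathcal B_i)$.

\textit{Final code:} To the pairs $(i,\mathbf h)$ with $\mathbf h\in\mathcal E_i$, assign distinct points $\varphi_i(\mathbf h)$ outside $\mathcal B\cup\bigcup_j\mathcal S_j$. Let $\mathcal C_F=\mathcal C\bigl(\mathcal B\cup\bigcup_i(\mathcal S_i\cup\varphi_i(\mathcal E_i))\bigr)$.

\textit{Conversion:} Keep the symbols $x_{i,\mathbf h}$ on $\mathcal S_i\cup\mathcal E_i$, with those on $\mathcal E_i$ relabeled by $\varphi_i$. Read the symbols on $\mathcal B_i\cup\mathcal E_i$. Write the unique $(y_{\mathbf h})_{\mathbf h\in\mathcal B}$ such that
\[
\sum_{\mathbf h\in\mathcal B}y_{\mathbf h}\mathbf h=\sum_{i=1}^t\Bigl(\sum_{\mathbf h\in\mathcal B_i\cup\mathcal E_i}x_{i,\mathbf h}\mathbf h-\sum_{\mathbf h\in\mathcal E_i}x_{i,\mathbf h}\varphi_i(\mathbf h)\Bigr).
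\]
\end{construction}

The two length assumptions supply enough points for $\mathcal E_i$ and $\varphi_i$. The first inner sum equals $-\sum_{\mathbf h\in\mathcal S_i}x_{i,\mathbf h}\mathbf h$, so the output belongs to $\mathcal C_F$. The unchanged symbols form information sets of the initial and final codes. Hence the map is a systematic linear conversion with $|\mathcal R_i|=n-|\mathcal S_i|$.

\subsection{A Threshold for the Read Cost}

We take the $V_i$ to be lifts of the members of a Desarguesian spread. The resulting condition matches \eqref{region}, with $D=N_{2r-m}$, up to $a=m-r$ symbols per initial code.

\begin{theorem}\label{ach}
Let $r<m<2r$, $n\le N_r$, and $t\le K$. Put $s=2r-m$. Suppose that integers $0\le\tau_i\le k$ satisfy
\begin{equation}\label{suff}
\sum_{i=1}^t(\tau_i+a-N_r+N_s)^+\le N_s.
\end{equation}
Then there is a systematic linear conversion between codes of distance at least three with $|\mathcal R_i|=n-\tau_i$ for every $i$.
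\end{theorem}

\begin{IEEEproof}
First, $tk+m\le K(N_r-r)+r+a\le KN_r+N_a=N_m$. Write $\mathbb F_q^m=Z\oplus\mathbb F_K^2$ with $\dim Z=s$. Let $V_0,\dots,V_K$ be the sums of $Z$ with the $K+1$ one-dimensional $\mathbb F_K$-subspaces of $\mathbb F_K^2$. They have dimension $r$, and any two intersect in $Z$ and span $\mathbb F_q^m$. Each has $P=N_r-N_s\ge a$ points outside $Z$.

Put $y_i=(\tau_i+a-P)^+$, and order the indices so that $y_1$ is largest. Since $\tau_i\le N_r-r$, we have $y_i\le N_s-s$. By \eqref{suff}, we can choose pairwise disjoint sets $\mathcal Y_i\subseteq\PG(Z)$ of sizes $y_i$, with $\mathcal Y_1$ avoiding a basis of $Z$. For $i\ge2$,
\[
y_i\le N_s/2<q^{s-1}=N_s-N_{s-1}.
\]
Thus the complement of $\mathcal Y_i$ in $\PG(Z)$ is larger than a hyperplane, and it too contains a basis of $Z$.

In each $V_i$, $i\in[t]$, reserve $a$ points that are independent modulo $Z$. Form $\mathcal S_i$ by adding to $\mathcal Y_i$ any $\tau_i-y_i=\min\{\tau_i,P-a\}$ unreserved points of $V_i$ outside $Z$. These sets are pairwise disjoint. The reserved points, together with a basis of $Z$ outside $\mathcal Y_i$, give $\mathcal B_i$. The points of $V_0$ outside $Z$ and the reserved points of $V_1$ lie in no $\mathcal S_i$ and span $\mathbb F_q^m$, which gives $\mathcal B$. Now apply Construction \ref{con}.
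\end{IEEEproof}

Let $\rho^*$ be the minimum read cost among conversions that satisfy one of (C1)--(C4) and whose initial and final codes have distance at least three. For $K\ge10$, this is the minimum over all such codes and all conversion maps.

\begin{corollary}\label{threshold}
Let $q$ be a prime power, $r<m<2r$, $n\le N_r$, and $2\le t\le K$. Then
\[
L\le\rho^*\le\max\{tr,\ L+t(m-r)\}.
\]
In particular, fix $q,t,a$ and $0<\zeta\le1$, let $n=\lfloor\zeta N_r\rfloor$, and put
\[
\zeta^*=1-\frac{t-1}{tK}.
\]
As $r\to\infty$, we eventually have $\rho^*\le tr=O(\log k)$ if $\zeta<\zeta^*$, whereas
\[
\rho^*=\bigl(1-\zeta^*/\zeta+o(1)\bigr)\,tk\qquad\text{if }\zeta>\zeta^*.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem \ref{read}. Keep $s$ and $P$ from the previous proof. If $k\le P-a$, take $\tau_i=k$ for all $i$. Otherwise choose integers $\tau_i\in[P-a,k]$ with sum $\min\{tk,\ t(P-a)+N_s\}$. Since $k-(P-a)\le N_s$, any one chosen $\tau_i$ can be taken equal to $k$. In both cases \eqref{suff} holds, and the read cost is
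\[
tn-\min\{tk,\ t(P-a)+N_s\}=\max\{tr,\ L+ta\}.
\]
The asymptotic statements follow from $L=(\zeta-\zeta^*+o(1))tN_r$ and $k=(\zeta+o(1))N_r$.
\end{IEEEproof}

\begin{example}
Merge two binary Hamming codes of redundancy $r\ge4$ into a code of distance at least three and redundancy $r+1$. By Corollaries \ref{perfect} and \ref{threshold}, the minimum read cost over all final codes and all maps lies between $2^{r-1}-1$ and $2^{r-1}+1$. This is asymptotically a quarter of the data. For $r=10$, the cost is between $511$ and $513$, while \eqref{elp} gives at most $22$ for any systematic conversion.
\end{example}

The assumption $t\le K$ covers the range in which a linear cost appears. For fixed $q,a$ and fixed $t>K$, the next result gives logarithmic cost for all large $r$, at every length of order $N_r$ that the Hamming bounds permit.

\begin{proposition}
Let $t>K$, $n\le N_r$, $tk+m\le N_m$, and $m\ge(t-K+1)a$. There is a systematic linear conversion between codes of distance at least three with $|\mathcal R|\le2tr+m$.
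\end{proposition}

\begin{IEEEproof}
Write $\mathbb F_q^m=\mathbb F_K^2\oplus\mathbb F_K^{t-K-1}\oplus Z'$. As the $V_i$, take the preimages of the $K+1$ lines of the first summand and the kernels of the $t-K-1$ coordinates of the second. Consider $j_1$ subspaces of the first kind and $j_2$ of the second, with $j=j_1+j_2\ge1$. The fraction of vectors outside their union is at most
\[
\Bigl(1-\frac{j_1}{K+1}\Bigr)\Bigl(1-\frac1K\Bigr)^{j_2}\le\frac{K+1-j_1}{K+1+j_2}\le1-\frac jt.
\]
The union thus has at least $jq^m/t>j(q-1)k$ vectors, and hence at least $jk$ projective points. Hall's theorem gives pairwise disjoint $k$-subsets of the $\PG(V_i)$. Delete from the $i$th subset the points of a basis of $V_i$ and those of one fixed basis of $\mathbb F_q^m$. At most $tr+m$ points are deleted in total, and Construction \ref{con} applies.
\end{IEEEproof}

\section{Conclusion}\label{s7}

Initial codes close to the sphere-packing bound compete for the redundancy of the final code. This can force a read cost linear in the dimension where the ELP bound is logarithmic. For distance three, in the range of Corollary \ref{threshold}, we located the threshold and determined the cost above it to within $t(m-r)$ symbols.

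One case of the lower bound is not settled. If $q^{m-r}\le9$ and none of (C2)--(C4) is assumed, our results place the threshold only between $1-(t-1)/(tK)$ and $1-(t-1)/(t(K+2))$. We also have no matching construction for $e\ge2$, and we have not treated unequal or nonintegral redundancies.

\appendix[Proof of Lemma \ref{kernel}]

By symmetry, assume $\gamma\le\gamma'$. Recall that $\sqrt{ww'}\ge2ww'/(w+w')$. For $\varepsilon=0$ we have $MM'=ww'$, and for $\varepsilon\ge\gamma'$ we have $MM'=\varepsilon^2\beta\beta'\ge ww'$. On each of the intervals $[0,\gamma]$ and $[\gamma,\gamma']$, the function $\sqrt{MM'}$ is the geometric mean of two nonnegative affine functions of $\varepsilon$, and so is concave. It remains to check $\varepsilon=\gamma$, where
\[
M'=w,\qquad M=\gamma'\beta+\gamma\beta'-w.
\]
If $\beta\ge\beta'$, then $M-w'=(\gamma'-\gamma)(\beta-\beta')\ge0$, so $MM'\ge ww'$. Otherwise $w'=y^2w$ for some $y\ge1$, and the AM--GM inequality gives $M\ge(2y-1)w$. Since $y(y+1)\ge y^2+1$,
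\[
\frac{MM'}{ww'}\ge\frac{2y-1}{y^2}=1-\Bigl(\frac{y-1}y\Bigr)^2\ge1-\Bigl(\frac{y^2-1}{y^2+1}\Bigr)^2=\frac{4ww'}{(w+w')^2}.
\]
This is the required inequality.\hfill$\blacksquare$

\end{document}
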